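# Smooth and Convex Gaussian Variational Inference Requires a Curved Parameter Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Global guarantees for inversion-free natural gradient descent ask for an objective that is both smooth and convex. In Gaussian variational inference the usual parameter spaces provide at most one of these properties, and the gap is closed by clipping, proximal steps or a compactness assumption. This paper shows that geometry can close the gap, but only curved geometry. We prove that in dimension $d\ge3$ no Euclidean parametrisation of the Gaussian family, with any number of parameters, makes the Kullback-Leibler divergence to every strongly log-concave, log-smooth target both convex and smooth. The dimension is sharp, since explicit parametrisations of this kind exist for $d\le2$. In contrast, adding the squared differential of the entropy to the Bures-Wasserstein metric gives, in every dimension, a complete manifold on which both properties hold globally. On this manifold, inversion-free natural gradient descent converges almost surely from every starting point, with no clipping and no assumption on the iterates.

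## 1 Introduction

This paper asks which parameter spaces make Gaussian variational inference a regular optimisation problem. The task is to approximate a density $\pi\propto e^{-V}$ on $\mathbb R^d$ by the Gaussian closest to it in Kullback-Leibler (KL) divergence. When $V$ is convex and smooth, one would like the objective to inherit both properties. Whether it does depends on how the Gaussians are parametrised.

The objective is convex in a Cholesky factor of the covariance (Challis and Barber, 2013). Its entropy term is then not smooth (Domke, 2020), so convergence proofs use projected or proximal steps (Domke et al., 2023). Many unconstrained parametrisations are available (Pinheiro and Bates, 1996), but Kim et al. (2023) found that nonlinear transformations of the scale can destroy strong convexity. On the Bures-Wasserstein manifold the objective is geodesically convex and again not smooth, which is handled by clipping (Lambert et al., 2022) or by a backward step (Diao et al., 2023). In the Fisher-Rao geometry convexity fails even for Gaussian targets, and other arguments are needed (arXiv:2612.16109).

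This tension matters for inversion-free natural gradient methods. In the Euclidean theory of Godichon-Baggioni et al. (2024), convergence to the minimiser comes from a globally bounded Hessian together with convexity. Draca, Matsubara and Tran (2026) extended the method to Riemannian manifolds, arguing that a manifold can both enforce constraints and make the objective convex. Their Theorem 5.5 assumes smoothness on a compact set containing the iterates, and their Bures-Wasserstein experiment clips the covariance. Two questions remain. Can a better baseline metric remove these restrictions? If so, could a better Euclidean parametrisation have done the same?

The main contribution of this paper is to answer both questions.

- For $d\ge3$, no Euclidean parametrisation is both convex and smooth (Theorem 4.1). We assume no symmetry, algebraic form or injectivity. For $d\le2$ such parametrisations exist.
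- A rank-one modification of the Bures-Wasserstein metric is complete, convex and smooth in every dimension (Theorem 5.1). It yields an unconditional convergence theorem for inversion-free natural gradient descent (Theorem 6.2).

We also characterise the curves of Gaussians along which all of these objectives are convex (Theorem 3.1). To our knowledge, earlier negative results concern particular parametrisations, and no geometry with both properties was known for general $d$. The lower bound is about parameter spaces fixed independently of the target. It does not limit projected or proximal algorithms.

The paper is organised as follows. Section 2 gives background and Section 3 characterises convex geometries. Section 4 states the lower bound, Section 5 constructs the metric, and Section 6 analyses the algorithm. Section 7 treats dimensions one and two, and Section 8 concludes. The remaining proofs are in the Supplementary Material.

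## 2 Background

### 2.1 Gaussian variational inference

Let $\mathcal G=\mathbb R^d\times\mathbb S^d_{++}$, and write $q_\theta=\mathcal N(m,\Sigma)$ for $\theta=(m,\Sigma)\in\mathcal G$. Up to a constant, $\mathrm{KL}(q_\theta\Vert\pi)$ equals

$$\mathcal L_V=\mathcal E_V+h,\qquad \mathcal E_V(\theta)=\mathbb E_{Y\sim q_\theta}V(Y),\qquad h(\theta)=-\tfrac12\log\det\Sigma .$$

Let $\mathcal V$ be the class of smooth $V$ with $\mu I\preceq\nabla^2V\preceq\beta I$ for some $0<\mu\le\beta<\infty$. For $V\in\mathcal V$, the sublevel sets of $\mathcal L_V$ are compact. We write $V_0(y)=|y|^2/2$ for the standard Gaussian target, and $\sigma_a=(a^\top\Sigma a)^{1/2}$ for the marginal standard deviation in direction $a$.

### 2.2 Geometric preliminaries

A *Euclidean parametrisation* is a surjective $C^2$ map $\Phi:\mathbb R^P\to\mathcal G$, for any $P$. It is *convex* if $\mathcal L_V\circ\Phi$ is convex for every $V\in\mathcal V$. It is *smooth* if each $\mathcal L_V\circ\Phi$ has bounded Hessian, where the bound may depend on $V$. For a Riemannian metric on $\mathcal G$, we define the two terms in the same way using geodesics and the Riemannian Hessian.

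Tangent vectors are written $\xi=(u,X)$ with $X$ symmetric, meaning $\dot m=u$ and $\dot\Sigma=X\Sigma+\Sigma X$. The Bures-Wasserstein metric is

$$\|\xi\|_0^2=|u|^2+\operatorname{tr}(X\Sigma X),$$

and its geodesics are $(m+tu,(I+tX)\Sigma(I+tX))$. Differentiating along them and integrating by parts gives

$$D\mathcal E_V[\xi]=u^\top\mathbb E\nabla V(Y)+\operatorname{tr}\big(X\Sigma\,\mathbb E\nabla^2V(Y)\big),\qquad Dh[\xi]=-\operatorname{tr}X,\tag{2.1}$$

$$\mu\|\xi\|_0^2\le\nabla_0^2\mathcal E_V[\xi,\xi]\le\beta\|\xi\|_0^2,\qquad \nabla_0^2h[\xi,\xi]=\operatorname{tr}X^2 .\tag{2.2}$$

The last form is unbounded relative to $\|\xi\|_0^2$ as $\Sigma$ degenerates. This metric is therefore convex but not smooth.

## 3 Convex Geometries on the Gaussian Family

Convexity for all targets reduces to three elementary conditions.

**Theorem 3.1.** *Let $t\mapsto(m_t,\Sigma_t)$ be a $C^2$ curve in $\mathcal G$, defined on an open interval. Then $\mathcal L_V$ is convex along the curve for every $V\in\mathcal V$ if and only if:*

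1. *the mean $m_t$ is affine in $t$;*
2. *every marginal standard deviation $\sigma_a$ is convex in $t$;*
3. *$h$ is convex in $t$.*

*Moreover, (1) and (2) imply that $\mathcal E_U$ is convex along the curve for every convex $U$ of at most quadratic growth.*

The proof is in Appendix B. Conditions on marginal standard deviations also appear in the work of Jourdain and Pagès (2024) on convex ordering of Gaussian mixtures. The theorem explains the two failures of convexity that motivate the Bures-Wasserstein metric. Fisher-Rao geodesics violate (1), and straight lines in the covariance violate (2).

## 4 Lower Bound for Euclidean Parameter Spaces

**Theorem 4.1.** *Let $d\ge3$ and let $\Phi:\mathbb R^P\to\mathcal G$ be a convex Euclidean parametrisation. Then the Hessian of $\mathcal L_{V_0}\circ\Phi$ is unbounded. Consequently, a convex and smooth Euclidean parametrisation exists if and only if $d\le2$.*

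The proof of the lower bound is in Appendix C, and the examples for $d\le2$ are in Section 7.

The idea is as follows. Seen from far away, a convex and smooth parametrisation becomes a homogeneous $C^1$ map onto the positive semidefinite cone. Since $\mathbb R^P$ has no boundary, an open set of parameters is sent to singular matrices. On that set convexity is rigid: the parameters whose covariance annihilates a generic vector form a convex cone, on which a square root of the covariance is *linear*. When $d\ge3$, infinitely many such cones meet at a rank-one covariance, and differentiability ties their square roots together. This produces a line on which the entropy is constant but the determinant must diverge, a contradiction.

**Corollary 4.2.** *Every convex and smooth Riemannian metric on $\mathcal G$ is complete. If $d\ge3$, it is not flat.*

*Proof.* Along a geodesic with a bounded parameter interval, $\mathcal L_{V_0}$ has bounded second derivative and so is bounded. The geodesic stays in a compact set and can therefore be extended. Since $\mathcal G$ is simply connected, a complete flat metric would make it isometric to a Euclidean space. The isometry would contradict Theorem 4.1. ∎

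## 5 The Entropy-Lifted Bures-Wasserstein Manifold

### 5.1 The baseline metric

Fix $\lambda>0$. The *entropy-lifted metric* is

$$\|\xi\|_\lambda^2=\|\xi\|_0^2+\lambda\,Dh[\xi]^2=|u|^2+\operatorname{tr}(X\Sigma X)+\lambda(\operatorname{tr}X)^2 .$$

It is the metric induced on the graph of $\sqrt\lambda\,h$ over the Bures-Wasserstein manifold. Graph metrics are a classical way to obtain completeness (Gordon, 1973), and have been used for sampling by Hartmann et al. (2022). What is special here is that the lift bends geodesics in the direction of the heat flow, which can only increase $\mathcal E_V$.

**Theorem 5.1.** *The entropy-lifted metric is complete. If $\mu I\preceq\nabla^2V\preceq\beta I$, then at every point of $\mathcal G$ its Riemannian Hessian satisfies*

$$\mu\|\xi\|_0^2\le\nabla_\lambda^2\mathcal L_V[\xi,\xi]\le\big((d+1)\beta+\lambda^{-1}\big)\|\xi\|_0^2\le\big((d+1)\beta+\lambda^{-1}\big)\|\xi\|_\lambda^2 .$$

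*In particular, the metric is convex and smooth in every dimension.*

*Proof.* On a bounded set, $|m|$, $\operatorname{tr}\Sigma$ and $h$ are all bounded. Bounded sets are therefore relatively compact, which gives completeness.

The Euler-Lagrange equation for $\frac12\|\dot\theta\|_0^2+\frac\lambda2\dot h^2$ says that the Bures-Wasserstein acceleration of a geodesic is $-\lambda\ddot h\,\nabla_0h$. By (2.1), $\nabla_0h=(0,-\Sigma^{-1})$, so

$$\|\nabla_0h\|_0^2=\operatorname{tr}\Sigma^{-1},\qquad D\mathcal E_V[\nabla_0h]=-\mathbb E\Delta V(Y).$$

Along the geodesic with velocity $\xi$, it follows that

$$\ddot h=\frac{\operatorname{tr}X^2}{1+\lambda\operatorname{tr}\Sigma^{-1}},\qquad \ddot{\mathcal E}_V=\nabla_0^2\mathcal E_V[\xi,\xi]+\lambda\ddot h\;\mathbb E\Delta V(Y).\tag{5.1}$$

Since $\operatorname{tr}X^2\le\operatorname{tr}(\Sigma^{-1})\operatorname{tr}(X\Sigma X)$, we have $0\le\lambda\ddot h\le\|\xi\|_0^2$. The result follows from (2.2) and $0\le\Delta V\le d\beta$. ∎

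### 5.2 A retraction without clipping

The geodesics need not be computed. In the spirit of projection-like retractions (Absil and Malick, 2012), we take a Bures-Wasserstein step and then correct the entropy. For $\xi=(u,X)$, put $\Sigma_X=(I+X)\Sigma(I+X)$ and

$$\mathcal R_\theta(\xi)=(m+u,\ \Sigma_X+tI),$$

where $t>-\lambda_{\min}(\Sigma_X)$ solves

$$t/\lambda+\log\det(\Sigma_X+tI)=\log\det\Sigma+2\operatorname{tr}X .\tag{5.2}$$

The left side increases from $-\infty$ to $\infty$, so $t$ exists, is unique and depends smoothly on $(\theta,\xi)$. Thus $\mathcal R$ is defined on the whole tangent bundle. It costs one eigenvalue computation and one scalar root search.

**Lemma 5.2.** *The map $\mathcal R$ is a second-order retraction for the entropy-lifted metric. If $\mu I\preceq\nabla^2V\preceq\beta I$, then for all $\theta$ and $\xi$,*

$$\mathcal L_V(\mathcal R_\theta(\xi))\le\mathcal L_V(\theta)+D\mathcal L_V[\xi]+\tfrac{L_0}2\|\xi\|_\lambda^2,\qquad L_0=\beta+30(d\beta+\lambda^{-1}).$$

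See Appendix D for a proof.

## 6 Convergence Analysis

We run Algorithm 1 of Draca et al. (2026) on this manifold. Fix a smooth global orthonormal frame, for instance by applying Gram-Schmidt to the coordinate frame. We use the transport that keeps frame coordinates constant, known as transport by parallelisation (Huang et al., 2015). Tangent vectors then become elements of $\mathbb R^p$, with $p=d+d(d+1)/2$, and the transport step leaves the Fisher estimate unchanged.

Start from any $\theta^{(0)}$ and $H_0=\epsilon I$ with $\epsilon>0$. At iteration $s$, draw $\bar y_{s+1}$ and $y_{s+1}$ independently from $q_{\theta^{(s)}}$. Let $\phi_{s+1}$ be the score vector at $\bar y_{s+1}$. Let $g_{s+1}$ be the tangent vector representing the functional

$$(u,X)\mapsto u^\top\nabla V(y_{s+1})+\operatorname{tr}\big(X\Sigma\nabla^2V(y_{s+1})\big)-\operatorname{tr}X ,\tag{6.1}$$

which is unbiased for $\nabla\mathcal L_V(\theta^{(s)})$ by (2.1). With $e_{j(s)}$ cycling through the standard basis of $\mathbb R^p$, set

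$$H_{s+1}=H_s+\phi_{s+1}\phi_{s+1}^\top+(s+1)^{-\gamma}e_{j(s)}e_{j(s)}^\top,\qquad \mathbf H_{s+1}=\frac{H_{s+1}}{s+1},$$

$$\theta^{(s+1)}=\mathcal R_{\theta^{(s)}}\big(-\tau_{s+1}\mathbf H_{s+1}^{-1}g_{s+1}\big).$$

The inverse is maintained by two Sherman-Morrison updates. The last term in $H_{s+1}$ is a deterministic version of the tapered noise of Godichon-Baggioni et al. (2024).

**Assumption 6.1.** *The step sizes are $\tau_s=c(c'+s)^{-\alpha}$ with $c,c'>0$ and $\alpha\in(\frac12,1)$, and $0<\gamma<\alpha-\frac12$.*

**Theorem 6.2.** *Let $V\in\mathcal V$ and let Assumption 6.1 hold. Then $\mathcal L_V$ has a unique minimiser $\theta^*$. From every starting point, almost surely, $\theta^{(s)}\to\theta^*$ and $\mathbf H_s\to I_F(\theta^*)$, where $I_F$ is the Fisher operator in the chosen frame.*

The proof, in Appendix E, follows the Robbins-Siegmund argument of the two papers above. The difference is that confinement of the iterates, the eigenvalue bound and the moment bounds are now proved rather than assumed.

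## 7 Example: Dimensions One and Two

Let $\psi(z)=\log(1+e^z)$. It is increasing and convex, and satisfies $\psi'\le\min(1,\psi)$ and $\psi\psi''\le\psi'^2$. Hence $-\log\psi$ and $\psi^2$ are convex with bounded second derivatives.

In both examples the mean is its own parameter. For $d=1$, take $\Sigma=\psi(z)^2$. For $d=2$, take $\Sigma=C^2$ with

$$C=\begin{pmatrix}r+x_1&x_2\\x_2&r-x_1\end{pmatrix},\qquad r=\sqrt{x_1^2+x_2^2+\psi(z)^2}.$$

This is a diffeomorphism from $\mathbb R^3$ onto $\mathbb S^2_{++}$, and $r$ is convex. Along a line we have $\ddot C=\ddot rI$, so $\sigma_a=|Ca|$ satisfies $\ddot\sigma_a\ge\ddot r\,a^\top Ca/|Ca|\ge0$. Furthermore,

$$h=-2\log\psi(z),\qquad \operatorname{tr}\Sigma=4(x_1^2+x_2^2)+2\psi(z)^2 .$$

Both parametrisations are therefore convex by Theorem 3.1, and in both $h$ and $\mathcal E_{V_0}$ have bounded Hessians. Applying the last part of Theorem 3.1 to $V$ and to $\beta V_0-V$ gives $0\preceq\nabla^2\mathcal E_V\preceq\beta\nabla^2\mathcal E_{V_0}$. So both are smooth.

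## 8 Conclusion

For Gaussian variational inference with $d\ge3$, global smoothness and convexity can be had together on a Riemannian manifold and on no Euclidean space. The Riemannian extension of inversion-free natural gradient descent thus covers a standard problem whose Euclidean hypotheses cannot be met by reparametrising.

Several questions remain open. The smoothness constant in Theorem 5.1 carries a factor $d$, which we do not know to be necessary, and we claim no speed advantage over proximal methods. We also do not know whether any metric gives global smoothness together with strong convexity in its own norm when $d\ge3$. Finally, Theorem 4.1 does not cover parametrisations tuned to given $\mu$ and $\beta$, or smoothness required only at bounded covariances.

# Supplementary Material

## A Helpful Results

**A.1 Recession** (Rockafellar, 1970, §8). Let $f:\mathbb R^N\to\mathbb R$ be convex. The limit $f^\infty(y)=\lim_{t\to\infty}f(x+ty)/t$ is independent of $x$ and sublinear in $y$. If $f$ is bounded above on one ray in direction $y$, then $f^\infty(y)\le0$. This inequality holds exactly when $f$ is nonincreasing along every line in direction $y$. Such directions form a closed convex cone, which is nontrivial exactly when $f$ has an unbounded sublevel set. If the cone is trivial, then $f(x)\ge c|x|-C$ for some $c>0$.

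**A.2 Subgradients** (Rockafellar, 1970, §23). Let $s$ be finite and sublinear, and let $D=\partial s(0)$. Then $\partial s(x)=\{\ell\in D:\ell(x)=s(x)\}$, and the directional derivative is $s'(x;\zeta)=\max_{\ell\in\partial s(x)}\ell(\zeta)$.

**A.3 Area formula** (Evans and Gariepy, 1992, §3.3). Consider a locally Lipschitz map between manifolds of equal dimension. The points where its derivative fails to exist or is singular have an image of measure zero.

**A.4 Factorisation** (Jakubovič, 1970; Choi et al., 1980). A real symmetric matrix polynomial that is positive semidefinite on $\mathbb R$ equals $C(t)C(t)^\top$ for some real rectangular matrix polynomial $C$.

**A.5 Martingales** (Duflo, 1997, Ch. 1). Suppose nonnegative adapted sequences satisfy $\mathbb E[W_{s+1}\mid\mathcal F_s]\le(1+b_s)W_s+c_s-\eta_s$, with $\sum(b_s+c_s)<\infty$. Then almost surely $W_s$ converges and $\sum\eta_s<\infty$ (Robbins-Siegmund). Also, averages of martingale differences tend to zero almost surely on the event that their conditional variances are bounded.

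## B Proof of Theorem 3.1

**Necessity.** Apply the hypothesis to $\epsilon V$ and to $V/\epsilon$, and let $\epsilon\to0$. This shows that $h$ and $\mathcal E_V$ are convex along the curve. By approximation, so is $\mathcal E_U$ for $U(y)=\pm a^\top y$ and for $U(y)=|a^\top y-c|$. The first choice gives (1).

For the second choice, write $\nu=a^\top m$, $\sigma=\sigma_a$ and $z=(c-\nu)/\sigma$, and let $\varphi$ be the standard normal density. Since $\ddot\nu=0$,

$$\ddot{\mathcal E}_U=2\sigma^{-1}\varphi(z)\big[(\dot\nu+z\dot\sigma)^2+\sigma\ddot\sigma\big].$$

Wherever $\dot\sigma\ne0$, we can choose $c$ so that the square vanishes, and hence $\ddot\sigma\ge0$. If $\ddot\sigma$ were negative at some point, it would be negative at a nearby point with $\dot\sigma\neq0$. This proves (2).

**Sufficiency.** Fix a time, say $0$, and let $Q(t)=\Sigma_0+t\dot\Sigma_0+\frac12t^2\ddot\Sigma_0$. The inequality $\ddot\sigma_a\ge0$ says exactly that $a^\top Q(t)a$ has nonpositive discriminant. Hence $Q(t)\succeq0$ for all $t$.

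By A.4, $Q=CC^\top$, and $C$ is affine because $Q$ has degree at most two. By (1), the curve agrees to second order with the law of $m_0+t\dot m_0+C(t)Z$, where $Z$ is standard Gaussian. This random vector is affine in $t$, so $\ddot{\mathcal E}_U(0)\ge0$ for convex $U$. Adding (3) completes the proof. ∎

## C Proof of Theorem 4.1

Suppose that $\Phi=(m,\Sigma)$ is convex and that $\mathcal L_{V_0}\circ\Phi$ has bounded Hessian. The condition $d\ge3$ is needed only in C.8.

### C.1 Reduction to a diffeomorphism

By Theorem 3.1, $m$ is affine, and $h$ and all $\sigma_a$ are convex functions of the parameter. For any orthonormal basis $(a_i)$,

$$\mathcal L_{V_0}=\tfrac12|m|^2+\tfrac12\textstyle\sum_i\sigma_{a_i}^2+h$$

is a sum of convex functions, so every term has bounded Hessian. By polarisation, $D\Sigma$ is Lipschitz. We restrict to the affine subspace $\{m=0\}$, which $\Sigma$ still maps onto $\mathbb S^d_{++}$.

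If $D\Sigma(x)y=0$, convexity gives $\Sigma(x+ty)\succeq\Sigma(x)$ and $\det\Sigma(x+ty)\le\det\Sigma(x)$ for all $t$. So $\Sigma$ is constant on this line, and by A.1 on all parallel lines.

Similarly, suppose $\Sigma(x)=\Sigma(x')$. On the segment between them, $\Sigma\preceq\Sigma(x)$ and $\det\Sigma\ge\det\Sigma(x)$, so $\Sigma$ is constant there.

After factoring out the directions of constancy, $\Sigma$ is thus a bijective immersion. We may therefore assume that it is a diffeomorphism $\mathbb R^N\to\mathbb S^d_{++}$, with $N=d(d+1)/2$.

### C.2 The parametrisation seen from infinity

Let $\rho=(\operatorname{tr}\Sigma)^{1/2}$. The functions $\rho$ and $\sigma_a$ are convex with at most linear growth, so they are Lipschitz. By A.1 and polarisation, the limit

$$\Psi(y)=\lim_{t\to\infty}t^{-2}\Sigma(x+ty)$$

exists and is independent of $x$. It is positively homogeneous of degree two, and each $s_a=(a^\top\Psi a)^{1/2}=\sigma_a^\infty$ is sublinear. Since $D\Sigma$ is Lipschitz, the rescaled maps converge locally in $C^1$. Hence $\Psi$ is $C^1$, and

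$$t^{-1}\big[\Sigma(x+ty)-\Sigma(x'+ty)\big]\to D\Psi(y)[x-x'].\tag{C.1}$$

As a limit of log-concave functions, $\det\Psi$ is log-concave. So $K=\{\det\Psi>0\}$ is an open convex cone. We record three facts.

**(F1)** *Along each direction $y\in\overline K$ the function $h$ is nonincreasing, and $\operatorname{tr}\Psi(y)\ge c^2|y|^2$.*

For $y\in K$ we have $h(ty)\to-\infty$, so the first statement follows from A.1. The convex function $\max(\rho,h)$ has compact sublevel sets, so it is at least $c|x|-C$. This gives the second statement.

**(F2)** *$K$ is nonempty, and every singular positive semidefinite matrix lies in $\Psi(\partial K)$.*

For $M\succ0$, the point $x_t$ with $\Sigma(x_t)=t^2M$ has $|x_t|=O(t)$, by the same bound on $\max(\rho,h)$. Any limit point of $x_t/t$ is mapped to $M$ by $\Psi$. Singular matrices are obtained by taking limits, using (F1).

**(F3)** *There is $w\notin\overline K$ with $\Psi(w)=0$. Both $\Sigma$ and $\Psi$ are nonincreasing along $w$.*

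The infimum of $\rho$ is zero and is not attained, so $\rho$ has an unbounded sublevel set. By A.1 there is $w\ne0$ with $\rho^\infty(w)=0$. Then $w\notin\overline K$ by (F1), and monotonicity follows from A.1.

Define

$$O=\mathbb R^N\setminus\overline K,\qquad \Omega=\{x\in O:\operatorname{rank}\Psi(x)=d-1\},\qquad Z_a=\{s_a=0\},\qquad D_a=\partial s_a(0).$$

The set $\Omega$ is open, because $\Psi$ is singular on $O$. For $a\neq 0$, the set $Z_a$ is a closed convex cone that contains $w$ and misses $K$. Every $\ell\in D_a$ is nonpositive on $Z_a$.

### C.3 Claim: no $y\ne0$ satisfies both $\pm y\in\overline K$ and $\ker\Psi(y)\subseteq\ker\Psi(-y)$

Suppose that $y$ does. By (F1), $\Psi(y)\neq0$ and $\det\Sigma$ is constant on every line in direction $y$.

Let $W=\ker\Psi(y)$. For $a\in W$, the function $\sigma_a$ is also constant on these lines, by A.1. Along them $\ddot\Sigma\succeq0$ and $a^\top\ddot\Sigma a=0$, so $\ddot\Sigma a=0$. In block form for $W\oplus W^\perp$, as $t\to\infty$,

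$$\Sigma(x+ty)=\begin{pmatrix}\Sigma_{11}(x)&\Sigma_{12}(x)+tF(x)\\ \ast&t^2\Psi_{22}(y)+o(t^2)\end{pmatrix},\qquad\Psi_{22}(y)\succ0 .$$

By (C.1), the map $F$ is affine. Positivity gives $\|F(x)\|^2\le\|\Sigma(x)\|\,\|\Psi(y)\|$, and the right side has infimum zero. An affine map has closed range, so $F(x_*)=0$ for some $x_*$. Then $\det\Sigma(x_*+ty)\to\infty$, a contradiction.

### C.4 Claim: almost every vector is good

Call $a\ne0$ *good* if there is $z_0\in\Omega\cap Z_a$ with $\ker D\Psi(z_0)=\mathbb Rw$. Let $\mathcal S$ be the manifold of positive semidefinite matrices of rank $d-1$. Its dimension is $N-1$.

The boundary $\partial K$ is a Lipschitz hypersurface. By (F2) and A.3, almost every $M\in\mathcal S$ has a preimage $x\in\partial K$ at which $\partial K$ has a tangent plane that $D\Psi(x)$ maps onto $T_M\mathcal S$.

Let $a$ span $\ker M$, and let $b\perp a$. Then there are points $x_\epsilon=x+\epsilon\zeta+o(\epsilon)$ with $x_\epsilon\in Z_{a_\epsilon}$, where $a_\epsilon=a+\epsilon b+o(\epsilon)$. For $t\ge0$ we also have $x_\epsilon+tw\in Z_{a_\epsilon}$, so

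$$s_a(x_\epsilon+tw)=s_{a_\epsilon-a}(x_\epsilon+tw).$$

Dividing by $\epsilon\downarrow0$ and using A.2,

$$s_b(x+tw)=s_a'(x+tw;\zeta)=\max\{\ell(\zeta):\ell\in D_a,\ \ell(x+tw)=0\}.$$

Since $\ell(x)\le0$ and $\ell(w)\le0$, the constraint is the same for all $t>0$. By continuity, $\Psi(x+tw)=M$ for all $t\ge0$.

This ray eventually lies in $\Omega$, where it crosses one of the hyperplanes $\{x':w^\top x'=j\}$ with $j\in\mathbb N$. Apply A.3 to $\Psi$ on the part of each hyperplane that lies in $\Omega$. It follows that almost every $M\in\mathcal S$ has a preimage $z_0\in\Omega$ at which $D\Psi$ has rank $N-1$ and annihilates $w$. The claim follows from Fubini's theorem.

We also need a formula on $\Omega$. Near $x\in\Omega$, let $n$ be a $C^1$ vector field spanning $\ker\Psi$, and let $a=n(x)$. From $s_a(x')=s_{n(x')-a}(x')$ we obtain

$$s_a'(x;\zeta)=|\Psi(x)^{1/2}Dn(x)\zeta| .$$

This is even in $\zeta$, so $\partial s_a(x)$ is symmetric and lies in $D_a\cap(-D_a)$. Conversely, every element of $D_a\cap(-D_a)$ vanishes on $Z_a$. Let $p_a$ be the support function of this intersection. We have shown that for every $x\in\Omega\cap Z_a$,

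$$\partial s_a(x)=D_a\cap(-D_a),\qquad|\Psi(x)^{1/2}Dn(x)\zeta|=p_a(\zeta).\tag{C.2}$$

The seminorm $p_a$ does not depend on $x$, vanishes on $Z_a$, and is at most $s_a$.

When working near $\Omega\cap Z_a$, we take $|a|=1$ and normalise the field by $n^\top a=1$. Then $Dn$ takes values in $a^\perp$, on which $\Psi$ is injective. If $a$ is good, $Dn(z_0)$ is onto $a^\perp$. By (C.2), $Dn$ is then onto at every point of $\Omega\cap Z_a$.

### C.5 Claim: $-w\in K$

Fix a good $a$ with its point $z_0$, and let $z$ be near $z_0$. The function $\sigma_{n(z)}$ is nonincreasing along $z$, so for every $b$,

$$|b^\top\Sigma(x+tz)\,n(z)|\le\sigma_b(x+tz)\,\sigma_{n(z)}(x).$$

Divide by $t$ and apply (C.1). This shows that the linear map

$$x\mapsto D\Psi(z)[x]\,n(z)=-\Psi(z)\,Dn(z)x$$

is bounded on $\{\rho\le1\}$. So is $x\mapsto Dn(z)x$.

Suppose $Dn(z)y=0$ for all $z$ near $z_0$. Then $n$ is locally invariant under translation along $y$. For small $t$ we get $z_0+ty\in Z_a$ and $Dn(z_0+ty)=Dn(z_0)$. By (C.2), $\Psi(z_0+ty)=\Psi(z_0)$, so $y\in\mathbb Rw$.

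Hence finitely many of the maps $Dn(z)$ have common kernel inside $\mathbb Rw$. It follows that $\{\rho\le1\}$ is bounded modulo $w$.

Take a sequence along which $\rho\to0$, and pass to a subsequence that converges modulo $w$. Since $\rho$ is Lipschitz, we obtain $x_*$ with $\inf_t\rho(x_*+tw)=0$. For each $b\neq0$, the convex function $t\mapsto\sigma_b(x_*+tw)$ is positive and nonincreasing, with infimum zero. It therefore grows linearly as $t\to-\infty$. So $s_b(-w)>0$ for all $b\ne0$, which proves the claim.

It follows that each line $x+\mathbb Rw$ meets $\partial K$ in exactly one point $\varpi(x)$, and lies in $O$ beyond that point. The map $\varpi$ is continuous and positively homogeneous. We shall use two consequences, valid for every $a\ne0$.

**(F4)** *If $x\in\Omega\cap Z_a$, then $\varpi(x)\in Z_a$.* Indeed, $\Psi(\varpi(x))$ is singular and dominates $\Psi(x)$.

**(F5)** *If $y,y'\in\partial K\cap Z_a$ and $y+y'\in\mathbb Rw$, then $y'=-y$.* Indeed, $y+y'\in\overline K\cap Z_a$, whereas $w\notin\overline K$ and $-w\notin Z_a$.

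### C.6 Claim: for good $a$, a square root of $\Psi$ is linear on $Z_a$

Precisely, let $T=\operatorname{span}Z_a$. We show that there is a linear map $B$ from $T$ to the $(d-1)\times d$ matrices such that

$$B(\cdot)a=0,\qquad\ker B=\mathbb Rw,\qquad\Psi=B^\top B\ \text{ on }Z_a .\tag{C.3}$$

We call $B(y)$ invertible when its restriction to $a^\perp$ is.

**Definition of $B$.** By (C.2), $p_a=|\Lambda\,\cdot|$ for a surjective linear map $\Lambda:\mathbb R^N\to\mathbb R^{d-1}$. By the implicit function theorem, $\Omega\cap Z_a$ is a manifold of dimension $N-d+1$, and it lies in $\ker\Lambda$. So $T=\ker\Lambda$, and $\Omega\cap Z_a$ is open in $T$.

Through each $x\in\Omega\cap Z_a$ there passes a $C^1$ section $b\mapsto x(b)\in\Omega\cap Z_{a+b}$, defined for small $b\in a^\perp$. Put $B(x)=\Lambda\,Dx(0)$ on $a^\perp$, and $B(x)a=0$. Since $Dn(x)Dx(0)$ is the identity, (C.2) gives $|B(x)b|=s_b(x)$. That is, $\Psi(x)=B(x)^\top B(x)$.

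**Linearity.** Choose a basis $(x_i)$ of $T$ inside $\Omega\cap Z_a$, with sections $x_i(b)$. For small $b$, formula (C.2) at $x_1(b)$ shows that the null space of $p_{a+b}$ has dimension $N-d+1$. This null space contains $Z_{a+b}$, so the points $x_i(b)$ form a basis of it.

Any section can therefore be written as $x(b)=\sum_ic_i(b)x_i(b)$, with $C^1$ coefficients. Differentiate at $0$ and apply $\Lambda$, which annihilates each $x_i$. This gives $B(x)=\sum_ic_i(0)B(x_i)$, so $B$ extends linearly to $T$.

**Extension to $Z_a$.** Let $y=\sum_ic_ix_i\in Z_a$, and put $y(b)=\sum_ic_ix_i(b)$. Formula (C.2) at $x_1(b)$ also shows that $p_{a+b}$ depends continuously on $b$. Hence, as $\epsilon\downarrow0$,

$$\epsilon s_b(y)=s_{a+\epsilon b}(y)\ge p_{a+\epsilon b}(y)=p_{a+\epsilon b}\big(y-y(\epsilon b)\big)=\epsilon|B(y)b|+o(\epsilon).$$

Thus $\Psi\succeq B^\top B$ on $Z_a$. In particular,

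$$y\in O\cap Z_a\ \text{ and }\ B(y)\text{ invertible}\quad\Longrightarrow\quad y\in\Omega.\tag{C.4}$$

Such points are dense in $Z_a$. Indeed, $Z_a$ is convex with nonempty interior in $T$, we have $Z_a+\epsilon w\subseteq O\cap Z_a$, and the determinant of $B$ on $a^\perp$ is a nonzero polynomial. By continuity, $\Psi=B^\top B$ on all of $Z_a$.

This gives $B(w)=0$. Conversely, if $B(y)=0$ then $\Psi$ is constant along $y$ near $z_0$, so $y\in\mathbb Rw$. This proves (C.3).

### C.7 Claim: rank-one points are unique and generate full rank

Let $a$ be good. We prove two statements.

1. For each nonzero $u\in a^\perp$ there is exactly one $x_u\in\partial K$ with $\Psi(x_u)=uu^\top$, and $x_u$ is continuous on $a^\perp\setminus\{0\}$.
2. There are $u_1,\dots,u_{d-1}\in a^\perp\setminus\{0\}$ with $w+\sum_jx_{u_j}\in\Omega\cap Z_a$.

Let $B_0$ be the restriction of $B(z_0)$ to $a^\perp$. We first show that, for $y\in T$,

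$$B(y)=eu^\top\ne0\quad\Longrightarrow\quad u^\top B_0^{-1}e\ne0.\tag{C.5}$$

If not, then $B(z_0+ty)$ is invertible for all $t$. The set $J=\{t:\varpi(z_0+ty)\in Z_a\}$ is closed, and it contains $0$ by (F4).

For $t\in J$, the point $x'=\varpi(z_0+ty)+w$ lies in $\Omega\cap Z_a$ by (C.4). So does $x'+\delta y$ for small $\delta$, and (F4) gives $t+\delta\in J$. Thus $J=\mathbb R$.

Dividing by $|t|\to\infty$ gives $\varpi(\pm y)\in Z_a$, and then $\varpi(-y)=-\varpi(y)$ by (F5). Both points are mapped by $\Psi$ to the nonzero matrix $B(y)^\top B(y)$. This contradicts C.3, and proves (C.5).

*Proof of (1).* Existence is (F2). Any such point $x$ lies in $Z_a$ and has $B(x)=eu^\top$ with $|e|=1$. By (C.5), the linear space $\{e:eu^\top\in B(T)\}$ has dimension at most one. So two such points $x,x'$ satisfy $B(x')=\pm B(x)$, that is, $x'\mp x\in\mathbb Rw$.

In the first case $x'=x$, since both lie in $\partial K$. In the second case $x'=-x$ by (F5), which contradicts C.3. Continuity follows from uniqueness and (F1).

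*Proof of (2).* Write $B(x_{u_j})=e_ju_j^\top$. Choose successively a nonzero $u_j\in a^\perp$ orthogonal to $B_0^{-1}e_1,\dots,B_0^{-1}e_{j-1}$. By (C.5), the matrix $(u_j^\top B_0^{-1}e_i)$ is triangular with nonzero diagonal. So $(u_j)$ and $(e_j)$ are both bases, and $\sum_je_ju_j^\top$ is invertible. Now apply (C.4).

### C.8 The contradiction

By C.4 and Fubini's theorem, there is $v\ne0$ such that good vectors are dense in $v^\perp$. In particular $x_v$ is defined.

Fix a good $b$ with $b^\top v\ne0$. Then $s_b(x_v)=|b^\top v|>0$. Since $\Psi$ is $C^1$, the function $s_b$ is differentiable at $x_v$. Its derivative $\ell$ lies in $D_b$ and satisfies $\ell(x_v)=|b^\top v|$.

Let $a\perp v$ be good, and let $u\neq0$ be orthogonal to both $a$ and $b$. The points $x_v$, $x_u$ and $w$ all lie in $Z_a$. On this cone $s_b=|B(\cdot)b|$, with $B$ as in (C.3), and $B(x_u)b=B(w)b=0$. So $s_b$ is constant on the rays from $x_v$ in the directions $x_u$ and $w$. Hence

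$$\ell(x_u)=\ell(w)=0 .$$

Because $d\ge3$, the vectors $u$ obtained in this way are dense in $b^\perp$. To see this, take a nonzero $u_0\perp b$ and a nonzero $a_0$ orthogonal to both $u_0$ and $v$. The vector $a_0$ is not parallel to $b$, since $b^\top v\ne0$. Approximate $a_0$ by good vectors $a\perp v$, and project $u_0$ onto $\{a,b\}^\perp$.

By C.7(1) applied to $b$, it follows that $\ell(x_u)=0$ for every nonzero $u\perp b$. By C.7(2), $\ell$ vanishes at a point of $\Omega\cap Z_b$. It is therefore a subgradient of $s_b$ at that point, and (C.2) gives $-\ell\in D_b$.

Let $y=\varpi(-x_v)$. Since $\ell(w)=0$,

$$s_b(y)\ge-\ell(y)=\ell(x_v)=|b^\top v| .$$

This holds for a dense set of $b$, so $\Psi(y)\succeq vv^\top$. In particular $y\ne0$, and

$$\ker\Psi(y)\subseteq v^\perp=\ker\Psi(x_v).$$

Since $y\in\partial K$, the kernel on the left contains some $a\ne0$. Both $y$ and $x_v$ lie in $\partial K\cap Z_a$, and their sum lies in $\mathbb Rw$. By (F5), $x_v=-y$. Thus $\pm y\in\overline K$ and $\ker\Psi(y)\subseteq\ker\Psi(-y)$, which contradicts C.3. ∎

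## D Proof of Lemma 5.2

Expanding (5.2) gives

$$t=\frac{\lambda\operatorname{tr}X^2}{1+\lambda\operatorname{tr}\Sigma^{-1}}+O(\|\xi\|_\lambda^3).$$

The leading term is $\lambda\ddot h$ from (5.1). The geodesic has Bures-Wasserstein acceleration $(0,\lambda\ddot h\,\Sigma^{-1})$, which adds $2\lambda\ddot hI$ to $\ddot\Sigma$. So $\mathcal R$ agrees with the exponential map to second order.

### D.1 Claim: $t\le30\|\xi\|_\lambda^2$

Assume $X\ne0$. Let $r^2=\operatorname{tr}(X\Sigma X)$ and $t_0=30(r^2+\lambda(\operatorname{tr}X)^2)$. It suffices to show that the left side of (5.2), evaluated at $t_0$, is at least the right side.

Let $\kappa_i$ and $\kappa_i'$ be the singular values of $\Sigma^{1/2}$ and $(I+X)\Sigma^{1/2}$, in decreasing order, and put $\delta_i=|\kappa_i-\kappa_i'|$. Mirsky's (1960) inequality gives $\sum_i\delta_i^2\le r^2$.

*Case $r\le\kappa_d/2$.* Put $q=r^2/\kappa_d^2\le\frac14$, so that $\operatorname{tr}X^2\le q$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$,

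$$\log\det\Sigma_X\ge\log\det\Sigma+2\operatorname{tr}X-2q.$$

Also $\kappa_d'\le\frac32\kappa_d$. Adding $t_0I$ therefore increases the log-determinant by at least $\log(1+13q)\ge2q$.

*Case $r>\kappa_d/2$.* For $i<d$, the Cauchy-Schwarz inequality gives $\kappa_i^2\le(\kappa_i'^2+t_0)(1+\delta_i^2/t_0)$. For $i=d$, we have $\kappa_d'^2+t_0\ge7.5\,\kappa_d^2$. Hence

$$\log\det(\Sigma_X+t_0I)-\log\det\Sigma\ge\log7.5-\tfrac1{30}>1 .$$

Finally, $1+t_0/\lambda\ge1+(\operatorname{tr}X)^2\ge2\operatorname{tr}X$.

### D.2 The descent inequality

By (5.2),

$$h(\mathcal R_\theta(\xi))=h(\theta)+Dh[\xi]+\frac{t}{2\lambda}.$$

For $Y\sim q_\theta$, the vector $Y+u+X(Y-m)$ has law $\mathcal N(m+u,\Sigma_X)$. Smoothness of $V$ then gives

$$\mathcal E_V(m+u,\Sigma_X)\le\mathcal E_V(\theta)+D\mathcal E_V[\xi]+\tfrac\beta2\|\xi\|_0^2 .$$

Adding $tI$ to the covariance increases $\mathcal E_V$ by at most $d\beta t/2$ when $t\ge0$. When $t<0$ it does not increase $\mathcal E_V$, by convexity of $V$. Combining these bounds with D.1 proves the lemma. ∎

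## E Proof of Theorem 6.2

By Theorem 5.1, $\mathcal L_V$ is strictly convex along the geodesics of a complete manifold. It has compact sublevel sets, so it has exactly one critical point $\theta^*$, its minimiser. Put $W_s=\mathcal L_V(\theta^{(s)})-\mathcal L_V(\theta^*)$. Let $\mathcal F_s$ be generated by all draws up to and including $\bar y_{s+1}$, but not $y_{s+1}$.

**Step 1: the iterates are bounded.** The cyclic term gives $H_s\succeq(\epsilon+\lfloor s/p\rfloor s^{-\gamma})I$. Hence $\|\mathbf H_s^{-1}\|\le Cs^\gamma$ deterministically.

The functional (6.1) has norm at most $|\nabla V(y_{s+1})|+\beta(\operatorname{tr}\Sigma)^{1/2}+\lambda^{-1/2}$. Strong convexity of $V$ gives $|m|^2+\operatorname{tr}\Sigma\le C(1+W_s)$ at $\theta^{(s)}$. Therefore

$$\mathbb E\big[\|g_{s+1}\|_\lambda^2\mid\mathcal F_s\big]\le C(1+W_s).$$

By Lemma 5.2, with $\nabla_s=\nabla\mathcal L_V(\theta^{(s)})$,

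$$\mathbb E[W_{s+1}\mid\mathcal F_s]\le W_s-\tau_{s+1}\nabla_s^\top\mathbf H_{s+1}^{-1}\nabla_s+C(s+1)^{2\gamma-2\alpha}(1+W_s).$$

The last coefficient is summable by Assumption 6.1. By A.5, almost surely $W_s$ converges and $\sum_s\tau_{s+1}\nabla_s^\top\mathbf H_{s+1}^{-1}\nabla_s<\infty$. In particular, the iterates stay in a (random) compact set.

**Step 2: the Fisher estimate is an asymptotic average.** The fourth moment of the score is continuous in $\theta$, so it is bounded along the iterates. The cyclic term contributes $O(s^{-\gamma})$ to $\mathbf H_s$. By A.5,

$$\mathbf H_s-\frac1s\sum_{k<s}I_F(\theta^{(k)})\to0\qquad\text{almost surely.}\tag{E.1}$$

**Step 3: convergence.** By (E.1), $\mathbf H_s$ is bounded, so $\sum_s\tau_{s+1}|\nabla_s|^2<\infty$. Since $\sum_s\tau_s=\infty$, a subsequence of the iterates converges to a critical point, which must be $\theta^*$. As $W_s$ converges, its limit is zero, and so $\theta^{(s)}\to\theta^*$. Finally, (E.1) gives $\mathbf H_s\to I_F(\theta^*)$. ∎
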